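# Greedy Coordinate Descent Can Blind Its Own Hyperplane Hash Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Dhillon, Ravikumar and Tewari proposed carrying out the greedy step of coordinate descent by locality sensitive hashing, with tables that are built once and queried with each new residual. Hashing is guaranteed to work for queries fixed in advance, but the residual depends on earlier answers. We show that this dependence can defeat the method, and we determine how soon.

Consider $L$ tables of $k$ random hyperplanes, where $2^{k/2}\le L\le 2^{(1-c)k}$ for a fixed $c>0$, and let every colliding feature be checked exactly. We construct a fixed least squares problem with $4^k\,\mathrm{poly}(k)$ features and a solution of constant sparsity. With high probability, after $L^2\,\mathrm{poly}(k)$ steps the loss is still a constant fraction of its initial value, the residual is within angle $k^{-3/2}/60$ of a feature, and no table retrieves that feature. Independent tables would miss it with probability at most $2^{-L}$.

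Conversely, for data of size $2^{O(k)}$, every adaptive strategy needs $\Omega(L^2/k)$ queries to hide a point at that angle. For this task, greedy descent is therefore an optimal adversary up to a $\mathrm{poly}(k)$ factor.

## 1 Introduction

Greedy coordinate descent is attractive when the number of variables $p$ is large, provided that the best coordinate can be found without examining all of them. Dhillon, Ravikumar and Tewari [8] observed that for linear models this is a nearest neighbor problem, with the features as stored points and the residual as the query. They bounded the running time by multiplying an iteration count by the query cost of a data structure such as locality sensitive hashing (LSH) [12]. Their implementation also uses LSH.

This calculation assumes that the tables keep working throughout the run. Karimireddy et al. [14] pointed out that the guarantees of LSH do not cover adaptive queries, and reported that this did not seem to matter in their experiments. One might hope that it never matters, since the problem is fixed before the tables are drawn and the optimizer only tries to reduce the loss. *Can greedy descent, with no adversary present, break its own hash tables?*

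We show that it can, for random hyperplane hashing [5] with $L\ge 2^{k/2}$ tables of $k$ bits. A retrieved feature is slightly aligned with the hyperplanes that retrieved it, and the update records this alignment in the residual. In our example these traces accumulate until they fix almost every bit of the residual's hash codes. The residual then turns towards one feature, and the tables do not register the change. The example takes roughly $L^2$ steps, which raises a second question. *Could a deliberate attacker do it faster?* For nearly parallel pairs we prove that it could not, apart from factors polynomial in $k$.

The closest earlier attack is that of Kapralov, Makarov and Sohler [13], in which an adversary chooses the queries to find a false negative for LSH in Hamming space. Attacks on linear sketches [1, 3, 6, 7] also choose their queries, and we borrow from them the idea of summing directions that earlier answers have biased. In our example every query is a residual of a fixed problem. Building a dictionary around prescribed residuals is familiar from lower bounds for matching pursuit [16]. Amir, Koren and Livni [2] showed, in a different setting, that gradient descent can overfit a reused sample.

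On the positive side, a union bound over answer sequences, as in [3], protects a number of queries roughly linear in $L$. Quadratic guarantees have been obtained by modifying the data structure with differential privacy or subsampling [4, 11]. For near neighbor search, Feng et al. [9] do so assuming that each query has few near neighbors. Our quadratic guarantee covers only very close points, but it needs no modification and no assumption on the data. We know of no earlier result of either kind for hyperplane hashing.

Several questions remain open. Our example needs about $4^k$ features and more than $L^2$ observations, and its failure is long but not shown to be permanent. We do not treat regularized objectives or other hash families, including the shifted windows described in [8]. We also do not determine how many queries are needed to hide a point at a constant angle.

## 2 Setup and Notation

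We consider the least squares problem

$$\min_{w\in\mathbb R^p}\ \mathcal L(w)=\tfrac12\|y-Xw\|^2,$$

where the columns $x_1,\dots,x_p\in\mathbb R^n$ have unit norm. The residual at iteration $t$ is $r_t=y-Xw^t$, and $w^0=0$. As in [8], the *stored points* are the $2p$ vectors $\pm x_j$. The exact greedy step selects the stored point nearest to $r_t/\|r_t\|$. The *coherence* of $X$ is $\max_{j\ne j'}|\langle x_j,x_{j'}\rangle|$.

We write $\Phi$ and $\phi$ for the standard normal distribution function and density. In proofs, $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1 Hyperplane Hashing

Let $G_1,\dots,G_L\in\mathbb R^{k\times n}$ have independent standard Gaussian entries, drawn after $(X,y)$ is fixed. Table $l$ uses the code $h_l(x)=\mathrm{sign}(G_lx)$. A query $r$ *retrieves* a stored point $x$ if $h_l(x)=h_l(r)$ for some $l$.

For fixed unit vectors with inner product $\alpha$, the expected number of tables in which they collide is

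$$\lambda(\alpha)=L\,q(\alpha)^k,\qquad q(\alpha)=1-\frac{\arccos\alpha}{\pi}.$$

They collide in no table with probability at most $e^{-\lambda(\alpha)}$. Put $\lambda_0=\lambda(0)=L2^{-k}$. Our example uses the following condition.

**Assumption H.** $2^{k/2}\le L\le 2^k$.

If $L<2^{k/2}$, then $\lambda(0.6)$ is exponentially small in $k$, so the tables miss even a feature of correlation $0.6$. If $L>2^k$, they retrieve a point orthogonal to the query with constant probability.

### 2.2 Greedy Descent with Hashing

We let the algorithm examine every retrieved point, using exact inner products.

**Algorithm 1** Greedy coordinate descent with reused tables

1. Build the tables and set $r_0=y$.
2. For $t=0,1,\dots$:
   - Among the points retrieved by $r_t$, let $x$ maximize $\langle x,r_t\rangle$, with ties broken by index.
   - Set $r_{t+1}=r_t-\langle x,r_t\rangle x$. If nothing is retrieved, set $r_{t+1}=r_t$.

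The update minimizes $\mathcal L$ exactly along the selected coordinate.

## 3 Hashing and Slow Greedy

**Theorem 1.** There are absolute constants $C,k_0$ with the following property. Suppose that $k\ge k_0$ and Assumption H holds. Let $\eta\in(0,1]$, and let $s\ge2$ and $T$ be integers with

$$64\,k^8s^3\eta^{-6}L^2\le T\le e^{k^2/4}.$$

Then there is a problem with $n\le p\le5k^6T/\lambda_0^2$ and coherence at most $0.6$, whose response is $y=s^{-1/2}(z_1+\dots+z_s)$ for orthonormal columns $z_1,\dots,z_s$. On this problem, with probability at least $1-Cs\,\lambda(s^{-1/2})$, Algorithm 1 satisfies:

- (a) For all $t\le T$, none of $\pm z_1,\dots,\pm z_s$ is retrieved, and $\mathcal L(w^t)\ge\mathcal L(0)/s$.
- (b) For all $T/2\le t\le T$, the angle between $r_t$ and $z_1$ is at most $\eta$.
- (c) For all $t<T$, the selected point $x$ has $0<\langle x,r_t\rangle\le\|r_t\|/L$.

Throughout the second half of the run, one step along $z_1$ would multiply the loss by at most $\eta^2$. If $\eta\le1/k$, an independent set of tables would retrieve $z_1$ at any such iteration with probability at least $1-2^{-L}$.

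The run begins with correlations too weak for the tables to detect reliably. Some such phase is necessary. If the best correlation stays above $\alpha$ along the exact greedy trajectory, then Algorithm 1 follows that fixed trajectory for $T$ steps with probability at least $1-Te^{-\lambda(\alpha)}$. The theorem shows that a weak phase can destroy the guarantee for strong correlations that appear later.

In the proof, $k$ is sufficiently large. For the probability estimates we may also assume that $\lambda_0$ is below a small absolute constant, since otherwise the bound is vacuous. Assumption H gives $1/L\le\lambda_0$.

### 3.1 The Instance

Set

$$b=s^{-1/2},\quad \delta=\frac{\eta^2}{4s},\quad \theta=\frac{\delta}{k^2},\quad \beta=\delta^{1/T},\quad \gamma^2=\frac{\beta(1-\beta)}{\beta^2+\theta+\theta^2},\quad P=\Big\lceil\frac{k^3}{\lambda_0}\Big\rceil .$$

We have $\gamma^2\le2\log(1/\delta)/T\le1/(\delta T)$ and $T\ge k^8L^2/\delta^3$. Hence

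$$\gamma\le\frac{\theta}{k^2L},\qquad 1-\beta=\gamma^2\big(1+O(k^{-2})\big).\tag{1}$$

Take orthonormal vectors $z_1$, $a$ and $u_{t,j}$, for $0\le t\le T$ and $1\le j\le P$. Using $s-2$ further dimensions, choose orthonormal $z_2,\dots,z_s$ whose sum is a positive multiple of $a+\gamma u_{0,1}$. Then

$$y=bz_1+R_0(a+\gamma u_{0,1}),\qquad R_0=\sqrt{\frac{1-b^2}{1+\gamma^2}} .$$

The columns are $z_1,\dots,z_s$ and the normalizations of

$$d_{t,j,j'}=(1-\beta)a+\gamma(1+\theta)u_{t,j}-\gamma\beta u_{t+1,j'},\qquad 0\le t<T,\quad 1\le j,j'\le P,$$

in lexicographic order. Thus $n=s+(T+1)P$ and $p=s+TP^2\le5k^6T/\lambda_0^2$.

All the vectors $d$ have the same squared norm, $2\gamma^2(1+O(k^{-2}))$. Two of them share at most one $u$, and each has inner product $O(\gamma^2)$ with every $z_m$. The coherence is therefore at most $0.6$.

One can picture the $u_{t,j}$ as vertices of a layered graph and the $d_{t,j,j'}$ as its edges. The algorithm will follow a path $j_0=1,j_1,j_2,\dots$, with residuals

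$$r_t=bz_1+R_t(a+\gamma u_{t,j_t})-\theta\gamma\sum_{\tau<t}R_\tau u_{\tau,j_\tau},\qquad R_t=\beta^tR_0.\tag{2}$$

The last sum is a record of the path, of norm at most $\theta\gamma/\sqrt{1-\beta^2}\le\theta$.

**Lemma 1.** Suppose that $t<T$ and $r_t$ has the form (2). Among stored points other than the $\pm z_m$, the maximizers of $\langle x,r_t\rangle$ are exactly the normalized $d_{t,j_t,j'}$ with $j'\le P$. Selecting one of them gives (2) at time $t+1$, with $j_{t+1}=j'$.

*Proof.* Consider $\langle d,r_t\rangle/(\gamma^2R_t)$ for an edge $d$. It has three contributions:

- The direction $a$ contributes $1+O(k^{-2})$.
- The current vertex $u_{t,j_t}$ contributes $1+\theta$ if $d$ leaves it, $-\beta$ if $d$ enters it, and zero otherwise.
- The record contributes at most $3\theta/\delta=3k^{-2}$ in absolute value, and exactly zero if $d$ leaves the current vertex.

So the edges leaving the current vertex tie at $2+O(k^{-2})$, and all others have absolute value at most $1+O(k^{-2})$.

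For $d=d_{t,j_t,j_{t+1}}$, the vectors in (2) satisfy $r_t-r_{t+1}=R_td$ and

$$\langle d,r_{t+1}\rangle=R_t\big[\beta(1-\beta)-\gamma^2(\theta+\theta^2+\beta^2)\big]=0 .$$

Thus $r_{t+1}$ is the result of the exact coordinate step. $\square$

### 3.2 The Bias of a Retrieved Feature

Stack the $G_l$ into a matrix $G$, and let $I_l$ be the set of rows of table $l$. Call row $i$ *firm* if $|(Gy)_i|\ge1/k$, and *loose* otherwise. Let $U_l$ be the number of loose rows in $I_l$, and put $A=Ga$.

We first study an auxiliary process in which the signs of firm rows are held fixed and the supply of edges is unlimited. Let $\xi_{t,j}=Gu_{t,j}$ for $j\le P$. For $j>P$, let the $\xi_{t,j}$ be further independent standard Gaussian vectors. Start from $Z_0=\xi_{0,1}$. Given $Z_0,\dots,Z_t$, define

$$\bar Y_t=bGz_1+R_tA-\theta\gamma\sum_{\tau<t}R_\tau Z_\tau,\qquad Y_t=\bar Y_t+\gamma R_tZ_t .\tag{3}$$

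In particular $Y_0=Gy$. Let $\sigma_{t,i}=\mathrm{sign}\,Y_{t,i}$ for loose rows, and $\sigma_{t,i}=\sigma_i:=\mathrm{sign}\,Y_{0,i}$ for firm rows. Put

$$H_{t,i}=\sigma_{t,i}\Big(\frac{1+\theta}{\beta}Z_{t,i}+\frac{1-\beta}{\gamma\beta}A_i\Big),\qquad E_{t,l}=\{\xi:\ \sigma_{t,i}\xi_i<H_{t,i}\text{ for all }i\in I_l\},$$

and $E_t=\bigcup_lE_{t,l}$. Let $j_{t+1}$ be the first $j$ with $\xi_{t+1,j}\in E_t$, and set $Z_{t+1}=\xi_{t+1,j_{t+1}}$. When $j_t,j\le P$, the condition $\xi_{t+1,j}\in E_{t,l}$ says precisely that $h_l(d_{t,j_t,j})$ agrees with $\sigma_t$ on $I_l$.

The Gaussian measures of $E_{t,l}$ and $E_t$ are

$$\omega_{t,l}=\prod_{i\in I_l}\Phi(H_{t,i}),\qquad \nu_t=1-\prod_l(1-\omega_{t,l}).$$

Let $\mathcal F_t$ be generated by $A$, the $Gz_m$, and $Z_0,\dots,Z_t$. Given $\mathcal F_t$, the index $j_{t+1}$ is geometric with parameter $\nu_t$, and $Z_{t+1}$ is a standard Gaussian vector conditioned on $E_t$.

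Call the start *regular* if

$$\|A\|_\infty\le k,\qquad \max_lU_l\le k/20,\qquad \sum_l2^{U_l}\le3L .$$

Call time $t$ *healthy* if $\|Z_t\|_\infty\le k$ and $\sum_l\omega_{t,l}\ge c_1\lambda_0$. Here $c_1\le1$ is an absolute constant fixed in Section 6. At a healthy time,

$$\nu_t\ge1-e^{-c_1\lambda_0}\ge c_1\lambda_0/2.\tag{4}$$

The next lemma says that an edge is always available. The one after it says that the record pushes every firm row away from zero. Both are proved in the Supplementary Material.

**Lemma 2.** With probability $1-O(\lambda_0)$, the start is regular, and every $t\le T$ is healthy and has $j_t\le P$.

**Lemma 3.** Let $S_t=\sum_{\tau<t}R_\tau$. With probability $1-O(\lambda_0)$, every firm row $i$ and every $t\le T$ satisfy

$$-\sigma_i\sum_{\tau<t}R_\tau Z_{\tau,i}\ \ge\ \frac cL\,S_t-CLk^4 .$$

### 3.3 Frozen Codes

*Proof of Theorem 1.* Work on the events of Lemmas 2 and 3. By (1), $R_0-R_t=(1-\beta)S_t\le2\gamma^2S_t$. Comparing (3) at times $t$ and $0$ gives, for a firm row,

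$$\sigma_iY_{t,i}\ \ge\ \frac1k-2\gamma^2kS_t-2\gamma k+\theta\gamma\Big(\frac cLS_t-CLk^4\Big).$$

By (1), $2\gamma^2k\le2\theta\gamma/(kL)$, so the total coefficient of $S_t$ is nonnegative. Also $\theta\gamma Lk^4\le k^{-2}$ and $\gamma k\le k^{-3}$. The right side is therefore positive. Hence $\sigma_t=\mathrm{sign}\,Y_t$ in every row, for all $t\le T$.

Next fix a table and one of the points $\pm z_m$. A given row is loose with probability at most $1/k$. It gives that point the same sign as $y$ with probability at most $q(b)$. So the point agrees with $y$ on all firm rows of the table with probability at most

$$(q(b)+1/k)^k\le e^2q(b)^k .$$

Exclude these events for all tables and all $2s$ points, at a cost of $2e^2s\lambda(b)$.

We now show by induction that Algorithm 1 follows the auxiliary path. If (2) holds at time $t$, then $Gr_t=Y_t$. Thus $r_t$ agrees with $y$ on every firm row, and retrieves no $\pm z_m$. For $t<T$, the first retrieved edge leaving the current vertex is $d_{t,j_t,j_{t+1}}$. By Lemma 1 it is selected, and (2) holds at time $t+1$.

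Equation (2) gives $\langle r_t,z_1\rangle=b$, which completes (a). For $t\ge T/2$,

$$\|r_t-bz_1\|\le\beta^t+\theta\le2\sqrt\delta=\eta b,$$

which gives (b). The step length is $R_t\|d\|\le2\gamma\le b/L$, which gives (c). The total failure probability is $O(\lambda_0+s\lambda(b))=O(s\lambda(b))$. $\square$

## 4 Arbitrary Adaptive Queries

We now allow any strategy to choose each query from the earlier answers. As in Algorithm 1, an answer is the best retrieved point, or the report that there is none. Assumption H is not needed here. The result concerns which points are retrieved, and makes no claim about query time.

**Theorem 2.** Fix any $2p$ stored unit vectors in $\mathbb R^n$, and let $\Lambda=\log(2npkL)$. Suppose that

$$L\ge100\Lambda,\qquad 1\le T\le\frac{kL^2}{100\Lambda^2}.$$

For every adaptive strategy making $T$ queries, with probability at least $1-2/(pL)$, each query retrieves every stored point within angle $k^{-3/2}/60$ of it.

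After this many queries the strategy may know a great deal about each table. We show that it still knows no single direction on which most tables have large projections. The proof combines the product structure of communication protocols with the trace potential used by Tropp [18]. It uses Lieb's theorem [15]: for a symmetric matrix $M$, the map $Q\mapsto\mathrm{tr}\exp(M+\log Q)$ is concave on positive definite matrices.

*Proof.* Fix the strategy's own randomness and normalize its queries.

**A decision tree.** Answer a query $r$ as follows. List the stored points by decreasing $\langle x,r\rangle$, with ties broken by index. For each $x$ in turn and each $l$, ask whether $h_l(x)=h_l(r)$, and stop at the first yes. The whole interaction becomes a finite decision tree with at most $(2pL+1)^T\le e^{2T\Lambda}$ leaves.

Each question concerns one table. Reaching a node is therefore an event $\bigcap_l\{G_l\in\Omega_l\}$, and the tables are independent given the node. At nodes of positive probability, define

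$$J_l=-\log\mathbb P(G_l\in\Omega_l),\qquad Q_l=\tfrac1k\,\mathbb E[G_l^\top G_l\mid G_l\in\Omega_l].$$

Leaves of probability below $e^{-3T\Lambda}$ have total mass at most $e^{-\Lambda}$. Outside that event, every visited node satisfies

$$\sum_lJ_l\le3T\Lambda.\tag{5}$$

**A potential.** Put $B=L/\Lambda$ and

$$\Psi=\mathrm{tr}\exp\Big(\sum_l\log(I+Q_l/B)\Big).$$

A question changes only one $Q_l$, and preserves it in conditional expectation. By Lieb's theorem and Jensen's inequality, $\Psi$ is a nonnegative supermartingale. Its initial value is $n(1+1/B)^L\le ne^\Lambda$. By the maximal inequality, except with probability $ne^{-\Lambda}$, every visited node has $\Psi\le e^{2\Lambda}$ and hence

$$\sum_l\log(I+Q_l/B)\preceq2\Lambda I.\tag{6}$$

**Light tables.** Consider a node satisfying (5) and (6). For a unit vector $v$ we have $\mathbb E\exp(\|G_lv\|^2/4)=2^{k/2}$. Jensen's inequality gives

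$$\exp(kv^\top Q_lv/4)\le e^{J_l}2^{k/2},$$

so $\|Q_l\|\le2+4J_l/k$. Call table $l$ *light* if $\|Q_l\|\le B$. Any other table has $J_l>kB/8$, so by (5) there are at most $24T\Lambda/(kB)\le L/4$ of them. Since $\log(1+x)\ge x/2$ on $[0,1]$, (6) yields

$$\sum_{l\text{ light}}Q_l\preceq4L\,I.$$

**Retrieval.** Suppose the query $r$ is issued at this node, and a stored point $x$ has $\|r-x\|\le k^{-3/2}/60$. By Markov's inequality, the conditional expected number of light tables with $\|G_l(r-x)\|\ge1/(10k)$ is at most

$$400Lk^3\|r-x\|^2\le L/9.$$

By conditional independence and Hoeffding's inequality, this number exceeds $L/4$ with probability at most $e^{-L/32}$.

Separately, for a fixed stored point $x$, the vector $G_lx$ has an entry of absolute value at most $1/(10k)$ with probability at most $1/10$. More than $L/4$ tables have this property with probability at most $e^{-L/32}$.

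Outside these events, at least $L/4$ tables are light and have neither defect. In each of them $h_l(r)=h_l(x)$. The total failure probability is at most

$$(n+1)e^{-\Lambda}+2p(T+1)e^{-L/32}\le(n+2)e^{-\Lambda}\le\frac2{pL}.\qquad\square$$

## 5 Overall Lifetime of the Tables

We give two consequences.

**(a) The quadratic count is sharp.** Fix $c\in(0,1/2]$, let $2^{k/2}\le L\le2^{(1-c)k}$, and let $k\to\infty$. Choose a constant $s$ with $q(s^{-1/2})\le2^{-1+c/2}$, and take $\eta=k^{-3/2}/60$.

Theorem 1 gives a problem with $O(k^{23}4^k)$ features. On it, with probability $1-O(2^{-ck/2})$, greedy descent misses a feature within angle $\eta$ after $O(k^{17}L^2)$ steps. The implied constants depend on $c$.

Conversely, if $n,p\le2^{O(k)}$, then $\Lambda=O(k)$. By Theorem 2, with high probability no given strategy causes such a miss during its first $\Omega(L^2/k)$ queries.

**(b) The failure can last for almost $p$ iterations.** Fix $\epsilon\in(0,1/2]$ and let $p\to\infty$. Take

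$$k=\lfloor\tfrac13\log_2p\rfloor,\qquad L=\lceil k^2q(\epsilon)^{-k}\rceil .$$

On a fixed query, these tables miss a point of correlation at least $\epsilon$ with probability at most $e^{-k^2}$. They retrieve a given orthogonal point with probability $p^{-\Omega(1)}$.

Apply Theorem 1 with $s=\lceil4/\epsilon^2\rceil$, $\eta=p^{-1/20}$ and $T=\lfloor p\lambda_0^2/(5k^6)\rfloor$. Its hypotheses hold for large $p$, because $p^{1/3}L^2/(6k^6)\le T\le p$. Since $2q(\epsilon)\le1+\epsilon$, we have $\lambda_0^2\ge p^{-0.97\epsilon}$, and so $T/2\ge p^{1-\epsilon}$. Repeating $z_1$ brings the number of columns to exactly $p$.

With probability $1-p^{-\Omega(1)}$, the algorithm then spends at least $p^{1-\epsilon}$ consecutive iterations within angle $p^{-1/20}$ of a feature without retrieving it. During this time the loss stays above $\epsilon^2\mathcal L(0)/5$, although an $s$-sparse solution has loss zero.

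## References

[1] S. Ahmadian, E. Cohen, and U. Stemmer. The cost of compression: Tight quadratic black-box attacks on sketches for $\ell_2$ norm estimation. arXiv:2507.16345, 2025.

[2] I. Amir, T. Koren, and R. Livni. SGD generalizes better than GD (and regularization doesn't help). In *COLT*, 2021.

[3] O. Ben-Eliezer, R. Jayaram, D. P. Woodruff, and E. Yogev. A framework for adversarially robust streaming algorithms. In *PODS*, 2020.

[4] G. Blanc. Subsampling suffices for adaptive data analysis. In *STOC*, 2023.

[5] M. Charikar. Similarity estimation techniques from rounding algorithms. In *STOC*, 2002.

[6] Y. Cherapanamjeri and J. Nelson. On adaptive distance estimation. In *NeurIPS*, 2020.

[7] E. Cohen and U. Stemmer. No escape from the quadratic barrier: Adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008, 2026.

[8] I. S. Dhillon, P. Ravikumar, and A. Tewari. Nearest neighbor based greedy coordinate descent. In *NIPS*, 2011.

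[9] S. Feng, Y. Feng, G. Z. Li, Z. Song, D. P. Woodruff, and L. Zhang. On differential privacy for adaptively solving search problems via sketching. arXiv:2506.05503, 2025.

[10] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56:13–20, 1960.

[11] A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias, and U. Stemmer. Adversarially robust streaming algorithms via differential privacy. In *NeurIPS*, 2020.

[12] P. Indyk and R. Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. In *STOC*, 1998.

[13] M. Kapralov, M. Makarov, and C. Sohler. On the adversarial robustness of locality-sensitive hashing in Hamming space. Preprint, 2024.

[14] S. P. Karimireddy, A. Koloskova, S. U. Stich, and M. Jaggi. Efficient greedy coordinate descent for composite problems. In *AISTATS*, 2019.

[15] E. H. Lieb. Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Adv. Math.*, 11:267–288, 1973.

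[16] E. D. Livshitz and V. N. Temlyakov. Two lower estimates in greedy approximation. *Constr. Approx.*, 19:509–523, 2003.

[17] A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.*, 4(1), 2003.

[18] J. A. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 16:262–270, 2011.

# Supplementary Material

## 6 Proof of Lemma 2

**The start.** The $U_l$ are independent binomials with $k$ trials and success probability at most $1/k$. Hence

$$\mathbb P(U_l\ge m)\le1/m!,\qquad \mathbb E2^{U_l}\le e,\qquad \mathbb E4^{U_l}\le e^3.$$

The Gaussian tail bound, a union bound and Chebyshev's inequality show that the start is irregular with probability at most

$$kLe^{-k^2/2}+\frac{L}{\lceil k/20\rceil!}+\frac CL=O(\lambda_0).$$

**The unconditioned law.** Suppose that the start is regular and $t\ge1$. Let $\mathbb P^\circ$ be the law under which $\mathcal F_{t-1}$ is held fixed and $Z_t$ is an unconditioned standard Gaussian vector. Each $H_{t,i}$ is then a function of $Z_{t,i}$ alone, so these variables are independent. By (1), the term involving $A_i$ in $H_{t,i}$ has absolute value at most $1/k$.

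For a firm row, put $N_i=H_{t,i}$. For a loose row, put

$$N_i=\frac{1+\theta}{\beta}\,\mathrm{sign}(\bar Y_{t,i})Z_{t,i}-\frac1k .$$

If $Y_{t,i}$ and $\bar Y_{t,i}$ have different signs, then (3) forces $\mathrm{sign}\,Y_{t,i}=\mathrm{sign}\,Z_{t,i}$. It follows that $H_{t,i}\ge N_i$ for every row.

Under $\mathbb P^\circ$, the $N_i$ are independent Gaussians with mean $O(1/k)$ and standard deviation $1+O(1/k)$. The functions $\Phi$ and $\phi$ are Lipschitz, and $\Phi$ maps a standard Gaussian to a uniform variable. Therefore

$$\mathbb E^\circ\Phi(N_i)=\tfrac12+O(1/k),\qquad \mathbb E^\circ\Phi(N_i)^2=\tfrac13+O(1/k),\qquad \mathbb E^\circ\phi(N_i)\ge c.\tag{7}$$

**Health.** The variables $V_l=\prod_{i\in I_l}\Phi(N_i)\le\omega_{t,l}$ are independent. By (7), $\mathbb E^\circ V_l^2\le C3^{-k}$, and $\mathbb E^\circ V_l\ge2c_12^{-k}$ for an absolute constant $c_1\in(0,1]$. This fixes $c_1$.

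A sum of independent nonnegative variables $V_l$ falls below its mean by $x$ with probability at most $\exp(-x^2/(2\sum_l\mathbb EV_l^2))$ [17]. Hence

$$\mathbb P^\circ(t\text{ is unhealthy})\le kLe^{-k^2/2}+\exp\big(-cL(3/4)^k\big).$$

Assumption H gives $L(3/4)^k\ge1.06^k$. If $t-1$ is healthy, then by (4) the true conditional law of $Z_t$ has density at most $C2^k$ with respect to $\mathbb P^\circ$. So $t$ is unhealthy with conditional probability at most $e^{-k^2/3}$.

For $t=0$, condition only on $A$ and $Gz_1$, with $\|A\|_\infty\le k$. Then $Z_0$ is standard Gaussian, and $\sigma_{0,i}=\mathrm{sign}\,Y_{0,i}$ in every row. The same estimate applies with all rows treated as loose.

Finally, at a healthy time, $\mathbb P(j_{t+1}>P\mid\mathcal F_t)\le e^{-\nu_tP}\le e^{-k^2}$. Since $T\le e^{k^2/4}$, these failure probabilities sum over time to $O(e^{-k^2/12})=O(\lambda_0)$. $\square$

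## 7 Proof of Lemma 3

Condition on $\mathcal F_0$, with a regular start, and fix a firm row $i\in I_l$. Let $t^*$ be the first unhealthy time. Define

$$\zeta_t=\begin{cases}-\sigma_iZ_{t,i},&t<t^*,\\ k,&t\ge t^*.\end{cases}$$

Then $|\zeta_t|\le k$. Steps 1–3 prove that

$$\mathbb E[\zeta_{t+3}\mid\mathcal F_t]\ge c/L.\tag{8}$$

We use Harris's inequality [10]: under a product measure on the real coordinates, conditioning on a decreasing event cannot raise the mean of a bounded increasing function.

For each table $l'$, let $\omega^+_{t,l'}\ge\omega_{t,l'}$ be the product of $\Phi(H_{t,i'})$ over its firm rows only. In the coordinates $\sigma_{t-1,i'}Z_{t,i'}$, this is an increasing function, and any union $E'$ of the events $E_{t-1,1},\dots,E_{t-1,L}$ is decreasing. So (7) gives, for $t\ge1$,

$$\mathbb E^\circ[\omega^+_{t,l'}\mid Z_t\in E']\le C\,2^{U_{l'}-k}.\tag{9}$$

**Step 1: the conditional mean.** Let

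$$F_t=\prod_{i'\in I_l\setminus\{i\}}\Phi(H_{t,i'}),\qquad D_t=\phi(H_{t,i})F_t.$$

For a standard Gaussian vector $\xi$ we have $\mathbb E[-\sigma_i\xi_i\mathbf 1_{E_{t,l}}]=D_t$. The event that another table collides is independent of $\xi_i$, and contributes zero to the mean. Thus

$$m_t:=\mathbb E[-\sigma_iZ_{t+1,i}\mid\mathcal F_t]=\frac{D_t}{\nu_t}\prod_{l'\ne l}(1-\omega_{t,l'})\ge0.\tag{10}$$

Put $\tilde m_t=\min(m_t,1)$ for $t<t^*$, and $\tilde m_t=1$ otherwise. We always have $\zeta_{t+1}\ge\min(-\sigma_iZ_{t+1,i},k)$. For $t<t^*$, (4) and the Gaussian tail bound show that this truncation lowers the mean by at most $e^{-k^2/3}$. For $t\ge t^*$ we have $\zeta_{t+1}=k$. In both cases,

$$\mathbb E[\zeta_{t+1}\mid\mathcal F_t]\ge\tilde m_t-e^{-k^2/3}.\tag{11}$$

**Step 2: each table receives its share.** We claim that for $t\ge1$,

$$\omega_{t-1,l}\le c_1\lambda_0/4\quad\Longrightarrow\quad\mathbb E[\tilde m_t\mid\mathcal F_{t-1}]\ge c/L.\tag{12}$$

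This is immediate if $t-1\ge t^*$. Otherwise let $E'=\bigcup_{l'\ne l}E_{t-1,l'}$. By (4), the event $Z_t\in E'$ has conditional probability at least $1/2$. Given that event, the coordinates of $Z_t$ in $I_l$ are standard Gaussian and independent of the remaining coordinates.

Let $W=\sum_{l'\ne l}\omega^+_{t,l'}$, which depends only on those remaining coordinates. By (9), regularity and Markov's inequality, there is an absolute constant $C_2$ such that $W\le C_2\lambda_0$ with probability at least $1/2$ given $Z_t\in E'$. We may assume $C_2\lambda_0\le1/2$.

On this event the product in (10) is at least $1/2$, and $\nu_t\le C_2\lambda_0+F_t$. Since $D_t\le F_t$, we obtain

$$\tilde m_t\ge\frac{D_t}{2(C_2\lambda_0+F_t)} .$$

By (7), $\mathbb E^\circ D_t\ge c\,\mathbb E^\circ F_t$. The Cauchy–Schwarz inequality now gives

$$\mathbb E[\tilde m_t\mid\mathcal F_{t-1}]\ \ge\ \frac18\cdot\frac{(\mathbb E^\circ D_t)^2}{\mathbb E^\circ[D_t(C_2\lambda_0+F_t)]}\ \ge\ c\left(\frac{\lambda_0}{\mathbb E^\circ F_t}+\frac{\mathbb E^\circ F_t^2}{(\mathbb E^\circ F_t)^2}\right)^{-1}.$$

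The first term in parentheses is $O(L)$, because $\mathbb E^\circ F_t\ge c2^{-k}$.

The second term factors over rows. A firm row contributes $4/3+O(1/k)$. A loose row $i'$ contributes at most $1/\mathbb E^\circ\Phi(H_{t,i'})\le2+O(1/k)$. The product is at most $C(4/3)^k2^{k/20}\le C2^{k/2}\le CL$. This proves (12).

**Step 3: the hypothesis of Step 2 usually holds.** For $t\ge2$, apply (9) at time $t-1$ with $E'=E_{t-2}$. Markov's inequality gives

$$\mathbb P\big(\omega_{t-1,l}>c_1\lambda_0/4\mid\mathcal F_{t-2}\big)\le\frac{C2^{U_l}}{L}\le\frac12 .$$

With (12), this shows $\mathbb E[\tilde m_t\mid\mathcal F_{t-2}]\ge c/L$. Since $e^{-k^2/3}=o(1/L)$, (11) yields (8).

**Step 4: concentration.** Fix $t\le T$ and split

$$\sum_{3\le\tau<t}R_\tau\big(\zeta_\tau-\mathbb E[\zeta_\tau\mid\mathcal F_{\tau-3}]\big)$$

according to $\tau \bmod 3$. Each part is a martingale with increments bounded by $2kR_\tau$, and $\sum_{\tau<t}R_\tau^2\le S_t$. By Azuma's inequality, each part is below $-4k^2\sqrt{S_t}$ with probability at most $e^{-2k^2}$.

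Take a union bound over the at most $3kLT$ choices of part, row and time. By (8), except with probability $O(\lambda_0)$,

$$\sum_{\tau<t}R_\tau\zeta_\tau\ \ge\ \frac cLS_t-12k^2\sqrt{S_t}-6k\ \ge\ \frac{c}{2L}S_t-CLk^4$$

for all firm rows and all $t\le T$. On the event of Lemma 2 we have $t^*>T$, so $\zeta_\tau=-\sigma_iZ_{\tau,i}$ throughout. $\square$
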